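# Optimal Token Autoencoders Are One-Dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

The autoencoder of Continuous Autoregressive Language Models (CALM; Shao et al., 2025) stores a chunk of tokens almost losslessly in a Gaussian latent vector. Trained with a small KL weight $\beta$, it left 71 of its 128 coordinates unused until the KL term was clipped. We ask how many coordinates this objective uses at its optimum, and show that the answer is one. For every distribution on two or more chunks and all sufficiently small $\beta$, every global minimizer has exactly one coordinate that differs from the prior, whatever the latent dimension. An approximate form of this statement holds uniformly over all distributions in which no chunk has probability above $\beta$. For these distributions, the optimal loss divided by $\beta$ exceeds the entropy by $\frac12\log\frac{4\log(1/\beta)}{\pi e}+o(1)$ nats. Keeping a large number $d$ of coordinates active costs order $\sqrt{d\log(1/\beta)}$ nats instead. As a consequence, KL clipping keeps the representation dense when it is applied to each chunk, but can fail to do so when it is applied to the average.

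## 1 Introduction

CALM generates text several tokens at a time by predicting the latent vector of a variational autoencoder (Shao et al., 2025; Kingma & Welling, 2014). This autoencoder works in an unusual regime. Its input is discrete, its reconstruction is almost perfect, and its KL weight is only $\beta=0.001$. Even so, Shao et al. found that more than half of its coordinates collapsed to the prior, which hurt the downstream language model.

The standard accounts of posterior collapse do not fit this regime. The decoder cannot ignore the latent vector, because it has no other input. Nor is the model discarding weak directions of the data, because it discards almost nothing. A large network might be expected to spread the same information over few or many coordinates at the same loss. We therefore ask: **how many coordinates does the objective itself prefer?**

We show that it prefers exactly one. A Gaussian can be decoded reliably only if an empty margin surrounds it, and the KL term charges for this margin. Every narrow coordinate needs a margin, and its cost does not grow with the amount of information that the coordinate holds. The cheapest code therefore puts everything in one coordinate. Our results make this precise.

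- **Autoencoder Objective (Section 2):** We bound the loss from below by the prior volume that each chunk occupies. We also give a one-coordinate code whose overhead is independent of the data distribution.
- **Collapse to One Coordinate (Section 3):** For small $\beta$, every global minimizer has exactly one active coordinate. Uniformly over diffuse distributions, we determine the optimal overhead up to $o(1)$ and show that all near-minimizers are nearly one-dimensional.
- **Cost of Active Coordinates (Section 4):** We prove matching square-root bounds on the cost of using many coordinates, and use them to separate two forms of KL clipping.

These results concern the objective, with unrestricted networks and no dropout. They make no claim about the solutions that gradient descent reaches.

## 2 Autoencoder Objective

### 2.1 Setting

Let $X=(X_1,\dots,X_K)$ have distribution $Q$ on $\mathcal V^K$, where $\mathcal V$ is finite. A *chunk* is an element of the support of $Q$. We write $H(Q)$ for the entropy and $Q_{\max}$ for the largest chunk probability. Logarithms are natural, $0<\beta\le 1/4$, and $L=\log(1/\beta)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

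The prior is $\gamma=\mathcal N(0,I_l)$. An encoder assigns to each chunk an arbitrary diagonal Gaussian $q_x=\mathcal N(\mu_x,\operatorname{diag}\sigma_x^2)$, and $Z\sim q_X$. As in CALM, the decoder is a product $p(x\mid z)=\prod_j p_j(x_j\mid z)$, whose factors we allow to be arbitrary. A joint decoder is the special case $K=1$, with whole chunks as tokens. Define

$$\rho_x=\mathbb E_{q_x}[-\log p(x\mid Z)],\qquad k_{x,i}=\tfrac12\mu_{x,i}^2+h(\sigma_{x,i}),\qquad k_x=\sum_{i=1}^l k_{x,i},$$

where $h(\sigma)=\frac12(\sigma^2-1)-\log\sigma\ge0$. Thus $k_x=\mathrm{KL}(q_x\|\gamma)$. The loss and its *excess* are

$$\mathcal L=\mathbb E\rho_X+\beta\,\mathbb Ek_X,\qquad \Gamma=\mathcal L/\beta-H(Q).$$

Minimizing $\mathcal L$ is the same as minimizing $\Gamma$. For a given encoder, the least possible reconstruction loss $\mathbb E\rho_X$ is

$$R=\sum_{j=1}^K H(X_j\mid Z)\le K\,H(X\mid Z).\tag{1}$$

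Minimizers exist, because $R$ is continuous and $\mathbb Ek_X$ is coercive in $(\mu,\log\sigma)$.

### 2.2 Prior Volume

The decoder gives chunk $x$ the prior volume $m_x=\int p(x\mid z)\,d\gamma$, and these volumes sum to at most one. We attribute to $x$ the cost

$$G_x=\rho_x/\beta+k_x+\log m_x .$$

This cost is controlled by the fluctuations of the log density ratio. Fix $x$, omit it from the subscripts, and write $Z_i=\mu_i+\sigma_ig_i$ with $g$ standard normal. Then

$$Y:=k_x-\log\frac{q_x}{\gamma}(Z)=\sum_iY_i,\qquad Y_i=\frac{1-\sigma_i^2}{2}(g_i^2-1)-\mu_i\sigma_ig_i .$$

The $Y_i$ are independent and centered, with variances $v_i=\frac12(1-\sigma_i^2)^2+\mu_i^2\sigma_i^2$. For a set $S$ of coordinates, put $Y_S=\sum_{i\in S}Y_i$ and $V_S=\sum_{i\in S}v_i$.

**Lemma 1.** *Every autoencoder of finite loss satisfies*

$$\Gamma=\mathbb EG_X+\mathbb E\log\frac{Q(X)}{m_X}\ \ge\ \mathbb EG_X .\tag{2}$$

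*Moreover, the following hold for each chunk $x$.*

*(a) If $A$ is an event for $g$ with probability $\theta\ge\beta$, then*

$$G_x\ge \mathbb E[Y\mid A]+\log\theta+(1/\beta-1/\theta)\rho_x .$$

*In particular, $G_x\ge\rho_x/(2\beta)\ge0$.*

*(b) If $S_1,\dots,S_j$ are disjoint and $2^{-j}\ge\beta$, then $G_x\ge\frac18\sum_{t=1}^j\sqrt{V_{S_t}}-j\log2$.*

See Appendix A.1 for the proof.

### 2.3 A One-Coordinate Code

A Gaussian version of arithmetic coding gives the upper bound.

> **Algorithm 1: Interval Encoder**
>
> **Input:** a distribution $Q$ and a margin $r\ge3$.
>
> 1. Partition $(0,1)$ into intervals $I_x$ of length $Q(x)$.
> 2. Let $I'_x$ be the middle third of $I_x$. If $I_x$ is at distance at least $\sqrt{Q_{\max}}$ from $\{0,1\}$, take $I'_x=I_x$ instead.
> 3. Choose $\mu_{x,1}$ and $\sigma_{x,1}$ so that $\Phi^{-1}(I_x')$ has endpoints $\mu_{x,1}\pm r\sigma_{x,1}$.
> 4. Set all other coordinates equal to the prior.

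**Proposition 1.** *For every $Q$ and $l$, Algorithm 1 with its optimal decoder achieves*

$$\Gamma\le\log\frac{2r}{\sqrt{2\pi e}}+\min\{\log 6,\ 9\sqrt{Q_{\max}}\}+\frac1{r^2}+\frac{25K\,r\phi(r)}{\beta}.$$

Appendix A.2 contains the proof. Define

$$r_\beta=\sqrt{2L+4\log L},\qquad \Gamma_\beta=\frac12\log\frac{4L}{\pi e}.$$

For fixed $K$ and $\beta\to0$, the choice $r=r_\beta$ gives $\Gamma\le\Gamma_\beta+\log6+o(1)$ for every $Q$. If also $Q_{\max}\to0$, it gives $\Gamma\le\Gamma_\beta+o(1)$.

## 3 Collapse to One Coordinate

### 3.1 Exact Collapse

A second coordinate could conceivably help by separating chunks that are neighbors in the first. Our main theorem shows that no such use, however slight, is optimal.

**Theorem 1.** *Let $Q$ have at least two chunks. There is $\beta_0(Q)>0$ such that, for all $\beta\le\beta_0(Q)$ and all $l\ge1$, every global minimizer of $\mathcal L$ has a coordinate $i^*$ with*

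$$\mu_{x,i}=0\quad\text{and}\quad\sigma_{x,i}=1\qquad\text{for every chunk }x\text{ and every }i\ne i^*.$$

*As $\beta\to0$, the remaining coordinate has $\sigma_{x,i^*}=\Theta(L^{-1/2})$ for every chunk, and the reconstruction loss is $o(\beta)$.*

The collapse is exact at positive $\beta$, and the same coordinate serves all chunks. The proof, in Appendix A.3, first shows that one coordinate already separates every pair of chunks with error $o(\beta)$. Each nat spent on the other coordinates can then reduce the reconstruction loss by only $o(\beta)$, while it costs $\beta$.

### 3.2 Collapse for Large Vocabularies

The threshold in Theorem 1 depends on $Q$. This leaves the possibility that more coordinates become preferable when there are very many chunks. The next theorem rules this out, with a threshold that is independent of the vocabulary, the distribution and the latent dimension.

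**Theorem 2.** *For every $K$ and $\varepsilon>0$ there is $\eta>0$ such that the following hold for all $l$ and all $Q,\beta$ with $Q_{\max}\le\beta\le\eta$.*

*(a) The optimal excess satisfies*

$$\Big|\min\Gamma-\frac12\log\frac{4\log(1/\beta)}{\pi e}\Big|\le\varepsilon .$$

*(b) Every autoencoder with $\Gamma\le\min\Gamma+\eta$ has reconstruction loss at most $\varepsilon\beta$, and has a coordinate $i^*$ such that*

$$\Pr\Big[\sum_{i\ne i^*}k_{X,i}>\varepsilon\Big]\le\varepsilon .$$

Thus Algorithm 1 is optimal up to $o(1)$ nats. However large the entropy, the other $l-1$ coordinates together hold almost no information about a typical chunk. Appendix A.4 gives the proof.

## 4 Cost of Active Coordinates

### 4.1 A Square-Root Law

We now turn to bounds that hold at fixed $\beta$. For $0<\tau\le1/2$, let $d_x(\tau)$ be the number of coordinates with $k_{x,i}\ge\tau$.

**Theorem 3.** *Let $Q$ and $l$ be arbitrary, and let $K\le1/\beta$.*

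*(a) Every autoencoder of finite loss satisfies $G_x\ge\frac1{23}\sqrt{\tau L\,d_x(\tau)}-L$ for every chunk. Hence*

$$\Gamma\ge\frac{\sqrt{\tau L}}{23}\,\mathbb E\sqrt{d_X(\tau)}-L .$$

*(b) Assign to each chunk any set $S_x$ of $d\ge1$ coordinates. There is an autoencoder in which $q_x$ equals the prior outside $S_x$, $\sigma_{x,i}^d\le Q(x)/e$ for $i\in S_x$, and*

$$\Gamma\le4\sqrt{dL}+6L .$$

The proof is in Appendix A.5. The theorem also applies to networks that cannot represent the very narrow intervals of Algorithm 1. If a model class contains a code from part (b), then any member with no larger loss has $\mathbb E\sqrt{d_X(\tau)}=O(\sqrt{(d+L)/\tau})$. This bound does not grow with $l$.

### 4.2 KL Clipping

Shao et al. prevent collapse by imposing a floor of $1/2$ on the KL term of each coordinate. Their formula is written for a single chunk, while the free bits of Kingma et al. (2016) clip a minibatch average. In the large-batch limit, the two versions replace $\mathbb Ek_X$ by

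$$\mathbb E\sum_i\max\{\tfrac12,k_{X,i}\}\qquad\text{and}\qquad\sum_i\max\{\tfrac12,\mathbb Ek_{X,i}\}.$$

Call the resulting excesses $\Gamma^{\rm chunk}$ and $\Gamma^{\rm avg}$. Both are trivially at least $l/2-H(Q)$, so we consider data with enough entropy to fill every coordinate.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following hold whenever $K\le1/\beta$, $l\ge CL$ and $Q_{\max}\le e^{-l}$.*

*(a) We have $c\sqrt{lL}\le\inf\Gamma^{\rm chunk}\le10\sqrt{lL}$. Every autoencoder within one nat of this infimum has $\mathbb E\,d_X(1/4)\ge l-C\sqrt{lL}$.*

*(b) We have $\inf\Gamma^{\rm avg}\le10L$. Every autoencoder within one nat of this infimum has $\mathbb E\sqrt{d_X(\tau)}\le C\sqrt{L/\tau}$.*

Appendix A.6 derives this from Theorem 3. For large $l$, clipping each chunk activates almost all coordinates. Clipping the average does not, because different chunks can meet the floor in different coordinates. A typical chunk then uses a number of coordinates that stays bounded as $l$ grows.

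## 5 Related Work

### 5.1 Posterior Collapse

**Uninformative Latents.** Bowman et al. (2016) observed text models whose decoders ignore the latent vector. Yacoby et al. (2020) study global optima with uninformative codes, and Wang et al. (2021) relate collapse to non-identifiability. For linear models, collapse is understood through the spectrum of the data (Lucas et al., 2019; Wang & Ziyin, 2022). In our setting, coordinates collapse while the reconstruction loss tends to zero.

**Counting Active Coordinates.** The closest results are those of Dai & Wipf (2019) and Zheng et al. (2022). For Gaussian decoders with vanishing variance, they identify the number of active coordinates with the dimension of the data manifold. Their leading term is proportional to that dimension times the logarithm of the inverse decoder variance. For finite data this term is zero and does not distinguish between latent dimensions. We identify the doubly logarithmic term that does, and obtain exact collapse at a positive KL weight.

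**Unrestricted Posteriors.** The inequality $\Gamma\ge0$ follows from the rate-distortion analysis of Alemi et al. (2018). Rezende & Viola (2018) show that unrestricted posteriors can restrict the prior to the cells of a partition, and they discuss the holes left by Gaussian posteriors. Cells of prior mass $Q(x)$ give $\Gamma=0$ in every dimension. The preference for one coordinate therefore comes from the restriction to Gaussians, and Theorem 2 gives the exact asymptotic cost of that restriction.

### 5.2 Coding Theory

**Converse Bounds.** Lemma 1 adapts the hypothesis-testing converse of Polyanskiy et al. (2010), and the variance of $Y$ plays the role of their channel dispersion. Ingber et al. (2013) prove square-root penalties for infinite constellations in Gaussian noise. In those problems the dimension and the noise law are given. Here each codeword chooses its own noise law, and the dimension is what we determine.

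**Constructions.** Algorithm 1 uses the intervals of Shannon–Fano–Elias and arithmetic coding (Cover & Thomas, 2006). Theorem 3(b) is a random-coding argument in the style of Gallager (1965).

## 6 Numerical Example

We evaluate the non-asymptotic bounds at the settings of CALM: $K=4$, $l=128$ and $\beta=0.001$. No model is trained.

**One Coordinate.** Proposition 1 with $r=5.5$ gives $\Gamma<2.9$ nats for every distribution $Q$.

**All Coordinates.** Shao et al. report standard deviations near $0.3$ for their final autoencoder. Consider any encoder whose standard deviations are all at most $1/3$. Let $A$ be the event that $\|g\|^2$ exceeds the $0.999$ quantile of $\chi^2_{128}$, which is larger than $183$. By symmetry, $\mathbb E[g_i\mid A]=0$ and $\mathbb E[g_i^2-1\mid A]\ge55/128$. Lemma 1(a) then gives

$$\Gamma\ge\tfrac49\cdot55-\log1000>17\text{ nats}.$$

At the weight used in practice, the unclipped objective thus prefers one coordinate to any such dense code by more than 14 nats of excess.

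## 7 Conclusion and Future Work

For discrete data and a small KL weight, the optimal Gaussian autoencoder uses one coordinate. The collapse of the other coordinates is a property of the objective, so better optimization cannot remove it. Three questions remain open.

- **Uniform Exactness.** Theorem 1 is exact but has a threshold that depends on $Q$, while Theorem 2 is uniform but approximate. We do not know whether exact collapse holds with an absolute threshold. We also do not claim that $\beta=0.001$ is below either threshold.
- **Finite Networks.** The autoencoder of Shao et al. kept 57 coordinates. Predicting that number requires a model of the precision that a network can realize.
- **Dropout.** Latent dropout penalizes reliance on any one coordinate. It would be useful to know the optimal number of coordinates as a function of the dropout rate.

## References

- A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, K. Murphy. Fixing a broken ELBO. *ICML*, 2018.
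- S. Bowman, L. Vilnis, O. Vinyals, A. Dai, R. Jozefowicz, S. Bengio. Generating sentences from a continuous space. *CoNLL*, 2016.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- B. Dai, D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.
- A. Ingber, R. Zamir, M. Feder. Finite-dimensional infinite constellations. *IEEE Trans. Inf. Theory*, 2013.
- D. Kingma, T. Salimans, R. Jozefowicz, X. Chen, I. Sutskever, M. Welling. Improved variational inference with inverse autoregressive flow. *NeurIPS*, 2016.
- D. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
- Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
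- D. Rezende, F. Viola. Taming VAEs. arXiv:1810.00597, 2018.
- C. Shao, D. Li, F. Meng, J. Zhou. Continuous autoregressive language models. arXiv:2510.27688, 2025.
- Y. Wang, D. Blei, J. Cunningham. Posterior collapse and latent variable non-identifiability. *NeurIPS*, 2021. arXiv:2301.00537.
- Z. Wang, L. Ziyin. Posterior collapse of a linear latent variable model. arXiv:2205.04009, 2022.
- Y. Yacoby, W. Pan, F. Doshi-Velez. Characterizing and avoiding problematic global optima of variational autoencoders. arXiv:2003.07756, 2020.
- Y. Zheng, T. He, Y. Qiu, D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

## A Proofs

### A.1 Proof of Lemma 1

The identity in (2) follows from the definitions. Its last term is nonnegative by Jensen's inequality, since $\sum_xm_x\le1$.

**Part (a).** Put $f=p(x\mid Z)\le1$. A change of measure gives $e^{k_x}m_x=\mathbb E[fe^Y]$. Restricting to $A$ and applying Jensen's inequality,

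$$k_x+\log m_x\ge\log\theta+\mathbb E[Y+\log f\mid A]\ge\log\theta+\mathbb E[Y\mid A]-\rho_x/\theta .\tag{3}$$

Adding $\rho_x/\beta$ proves the claim. The special case is $\theta=1$.

**Part (b).** The fourth cumulant of $\frac a2(g_i^2-1)-bg_i$ is $3a^4+12a^2b^2\le12(a^2/2+b^2)^2$. Cumulants add over independent variables, so $\mathbb EY_S^4\le15V_S^2$. Hölder's inequality gives $V_S\le(\mathbb E|Y_S|)^{2/3}(\mathbb EY_S^4)^{1/3}$. Since $Y_S$ is centered, we obtain

$$\mathbb EY_S^4\le15V_S^2,\qquad \mathbb E(Y_S)_+=\tfrac12\mathbb E|Y_S|\ge\sqrt{V_S/60}\ge\tfrac18\sqrt{V_S}.\tag{4}$$

Discard any set with $V_S=0$. For the others, $Y_S$ has no atoms. Its median $m$ satisfies $|m|\le\mathbb E|Y_S-m|$, and therefore

$$\mathbb E[Y_S\mid Y_S>m]=\mathbb E|Y_S-m|\ge\tfrac12\mathbb E|Y_S|\ge\tfrac18\sqrt{V_S}.$$

Apply (a) to the event that every $Y_{S_t}$ exceeds its median. These conditions are independent, and each has probability $1/2$. ∎

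We also record a comparison for later use:

$$k_{x,i}\le2v_i\ \text{ if }\sigma_i\ge\tfrac12,\qquad v_i\ge\tfrac14\ \text{ if }\sigma_i<\tfrac12 .\tag{5}$$

The second inequality is immediate. The first follows from $s-1-\log s=\int_1^s\frac{u-1}{u}\,du\le2(s-1)^2$ for $s\ge1/4$.

### A.2 Proof of Proposition 1

We first bound the reconstruction loss independently of the number and sizes of the intervals.

**Lemma 2.** *Let $l=1$ and $r\ge3$. If the intervals $J_x=(\mu_x-r\sigma_x,\mu_x+r\sigma_x)$ are disjoint, then $H(X\mid Z)\le25\,r\phi(r)$.*

*Proof.* Write $Z=\mu_X+\sigma_Xg$ and $N=\lceil|g|/r\rceil$. Let $nJ$ denote the dilation of $J$ by $n$ about its center. Almost surely $Z\in NJ_X$. If $N=1$, then $Z$ determines $X$. If $N=n\ge2$, list the chunks $y$ with $Z\in nJ_y$ by increasing $\sigma_y$, with ties in a fixed order, and let $M$ be the position of $X$ in this list.

The entropy of a positive integer variable is at most its mean, by comparison with the distribution $2^{-m}$. Hence

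$$H(X\mid Z)\le H(N)+\sum_{n\ge2}\mathbb E[M;\,N=n].$$

Condition on $X=x$. If $\sigma_y\le\sigma_x$ and $nJ_y$ meets $nJ_x$, then $J_y\subset(2n+1)J_x$. By disjointness, these intervals $nJ_y$ have total length at most $2rn(2n+1)\sigma_x$. On the set where $N=n$, the density $q_x$ is at most $\phi((n-1)r)/\sigma_x$. Therefore

$$\sum_{n\ge2}\mathbb E[M;\,N=n]\le\sum_{n\ge2}2rn(2n+1)\phi((n-1)r)\le21\,r\phi(r).$$

Finally, $\mathbb E(N-1)=\sum_{n\ge1}\Pr[|g|>nr]\le a:=3\phi(r)/r$. The geometric law maximizes entropy for a given mean, so $H(N)\le a\log(1/a)+2a\le3r\phi(r)$. ∎

By (1), Lemma 2 gives the last term of the proposition. It remains to bound the KL term. With $J_x=\Phi^{-1}(I'_x)$, and the coordinate index omitted,

$$k_x=-\log\big(\phi(\mu_x)|J_x|\big)+\log\frac{2r}{\sqrt{2\pi e}}+\frac{\sigma_x^2}2 .$$

The function $\psi=\phi\circ\Phi^{-1}$ is concave and satisfies $\psi(u)\ge\sqrt{2/\pi}\min(u,1-u)$. Also $|J_x|=\int_{I_x'}du/\psi(u)$. Suppose that $I_x'$ has length $w$ and lies at distance at least $\delta$ from $\{0,1\}$. By concavity and nonnegativity, $\psi$ varies on it by a factor of at most $1+w/\delta$. Thus

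$$\phi(\mu_x)|J_x|\ge\frac{w}{1+w/\delta},\qquad |J_x|\le\sqrt{\frac\pi2}\,\frac w\delta .$$

For a middle third, take $\delta=w=Q(x)/3$. For a whole interval, take $\delta=\sqrt{Q_{\max}}$. In both cases $w\le\delta$, so $\sigma_x^2/2\le r^{-2}$.

The first term of $k_x$ exceeds $\log(1/Q(x))$ by at most $\log6$ in the first case, and by at most $\sqrt{Q_{\max}}\le\log 6$ in the second. The first case has probability at most $4\sqrt{Q_{\max}}$. Since $1+4\log6<9$, averaging completes the proof. ∎

### A.3 Proof of Theorem 1

Here $c,C>0$ and all asymptotic estimates depend only on $Q$ and $K$, and never on $l$. Take $\beta$ small and fix a global minimizer. Its decoder is optimal, so Proposition 1 gives

$$R/\beta+\mathbb Ek_X\le\tfrac12\log L+C.\tag{6}$$

In particular, $R\le\beta\log L$ and $k_x\le C\log L$ for every chunk.

**Step 1: All chunks share one narrow coordinate.** Let $x\ne y$. At every $z$, one of $p(x\mid z)$ and $p(y\mid z)$ is at most $1/2$. Together with the Cauchy–Schwarz inequality, this gives

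$$\tfrac12\Big(\int\sqrt{q_xq_y}\Big)^2\le\int\min(q_x,q_y)\le CR.\tag{7}$$

The Gaussian integral on the left is given by

$$-\log\int\sqrt{q_xq_y}=\sum_i\frac{(\mu_{x,i}-\mu_{y,i})^2}{4(\sigma_{x,i}^2+\sigma_{y,i}^2)}+\frac12\sum_i\log\cosh\log\frac{\sigma_{x,i}}{\sigma_{y,i}} .\tag{8}$$

By convexity, $\log\cosh(s-t)\le\frac12(\log\cosh2s+\log\cosh2t)$. The ratio $\log\cosh(2\log\sigma)/h(\sigma)$ is bounded, as its limits at $0$, $1$ and $\infty$ are finite. The second sum in (8) is therefore at most $C(k_x+k_y)\le C\log L$. By (7),

$$\sum_i\frac{(\mu_{x,i}-\mu_{y,i})^2}{\sigma_{x,i}^2+\sigma_{y,i}^2}\ge2L-C\log L\ge L .$$

Let $D=\max_x\|\mu_x\|>0$. It follows that each pair $x\ne y$ has a coordinate $i$ with

$$\sigma_{x,i}^2+\sigma_{y,i}^2\le4D^2/L.\tag{9}$$

Let $i(x)$ minimize $\sigma_{x,i}$, and put $s_x=\sqrt L\,\sigma_{x,i(x)}$. Then $s_x\le2D$ and $h(\sigma_{x,i(x)})\ge\frac12\log L-\log s_x-\frac12$. Substituting in (6),

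$$\mathbb E\Big[\log\frac{2D}{s_X}+\frac12\|\mu_X\|^2+\sum_{i\ne i(X)}h(\sigma_{X,i})\Big]\le C+\log(2D).$$

All three terms are nonnegative, and the left side is at least $cD^2$. Hence $c\le D\le C$, and each term is at most $C$ for every chunk. This gives

$$c\le s_x\le C,\qquad k'_x:=\sum_{i\ne i(x)}k_{x,i}\le C,\qquad c\le\sigma_{x,i}\le C\quad(i\ne i(x)).\tag{10}$$

For large $L$, the coordinate in (9) must therefore equal both $i(x)$ and $i(y)$. So $i(x)$ is the same for all chunks, and we call it coordinate 1.

**Step 2: This coordinate has overlap $o(\beta)$.** Write $Z=(Z_1,Z')$ and $q_x=a_x\otimes b_x$ accordingly. Put

$$\omega=\max_{x\ne y}\int\min(a_x,a_y).$$

Apply (8) and the first inequality of (7) to $b_x$ and $b_y$. By (10), this gives $\int\min(b_x,b_y)\ge c$. Since $\min(q_x,q_y)\ge\min(a_x,a_y)\min(b_x,b_y)$, we obtain $\omega\le CR$.

Define

$$r=\min_{x\ne y}\frac{|\mu_{x,1}-\mu_{y,1}|}{\sigma_{x,1}+\sigma_{y,1}} .$$

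The open intervals with endpoints $\mu_{x,1}\pm r\sigma_{x,1}$ are disjoint, and those of a minimizing pair $x,y$ touch at a point. Within distance $\min(\sigma_{x,1},\sigma_{y,1})$ of that point, both densities are at least $\phi(r+1)/\max(\sigma_{x,1},\sigma_{y,1})$. Hence $c\,\phi(r+1)\le\omega\le C\beta\log L$, which implies $r\ge(1-o(1))\sqrt{2L}$.

Now multiply every $\sigma_{x,1}$ by $\min(1,r/r_\beta)=1-o(1)$. This raises each $k_x$ by at most $o(1)$. By Lemma 2, the new encoder admits reconstruction loss at most $25Kr_\beta\phi(r_\beta)=o(\beta)$. Since the original autoencoder is optimal, $R=o(\beta)$. Therefore $\omega=o(\beta)$.

**Step 3: The other coordinates equal the prior.** Replace every $b_x$ by the prior and optimize the decoder again. The KL part of the loss falls by $\beta\,\mathbb Ek_X'$. The reconstruction loss rises by

$$\sum_jI(X_j;Z'\mid Z_1)\le K\,I(X;Z'\mid Z_1).$$

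Let $\pi_x=\Pr[X=x\mid Z_1]$. By convexity of the KL divergence,

$$I(X;Z'\mid Z_1)=\mathbb E\sum_x\pi_x\,\mathrm{KL}\Big(b_x\Big\|\sum_y\pi_yb_y\Big)\le\sum_{x\ne y}\mathbb E[\pi_x\pi_y]\,\mathrm{KL}(b_x\|b_y).$$

Here $\mathbb E[\pi_x\pi_y]\le\mathbb E\min(\pi_x,\pi_y)\le\omega$. On compact subsets of $(0,\infty)$, the function $h(\sigma)$ is comparable to $(\sigma-1)^2$. So (10) gives

$$\mathrm{KL}(b_x\|b_y)=\sum_{i\ge2}\Big[\frac{(\mu_{x,i}-\mu_{y,i})^2}{2\sigma_{y,i}^2}+h\Big(\frac{\sigma_{x,i}}{\sigma_{y,i}}\Big)\Big]\le C(k_x'+k_y').$$

The loss thus changes by at most $(C\omega-\beta)\,\mathbb Ek'_X$. By Step 2, the factor in parentheses is negative for small $\beta$. Optimality forces $k_x'=0$ for every chunk. ∎

### A.4 Proof of Theorem 2

Consider any sequence of instances with $K$ fixed, $Q_{\max}\le\beta\to0$ and $\Gamma\le\min\Gamma+o(1)$. Proposition 1 gives $\Gamma\le\Gamma_\beta+o(1)$. It suffices to show that $\Gamma\ge\Gamma_\beta-o(1)$, that $\mathbb E\rho_X=o(\beta)$, and that the KL divergence outside one coordinate tends to zero in probability. The estimates in Steps 1–3 are uniform over the chunks considered.

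**Step 1: Typical chunks.** Call $x$ *typical* if $G_x\le L^{1/20}$ and $m_x\le LQ(x)$. We have $G_x\ge0$, $\mathbb EG_X\le\log L$ and $\sum_x m_x\le1$. By Markov's inequality, $X$ is atypical with probability $o(1/\log L)$.

Fix a typical chunk. Lemma 1(a), Lemma 1(b) with $j=1$, and (3) with $\theta=1$ give, respectively,

$$\rho_x\le\beta L,\qquad \sum_iv_i\le L^{1/8},\qquad k_x\ge-\log m_x-\rho_x\ge L/2 .$$

By (5), the coordinates with $\sigma_i\ge1/2$ contribute at most $2L^{1/8}$ to $k_x$, and there are at most $4L^{1/8}$ other coordinates. Hence some coordinate $i=i(x)$ has

$$\sigma_i<\tfrac12,\qquad k_{x,i}\ge L^{3/4},\qquad|\mu_i\sigma_i|\le L^{1/16}.$$

**Step 2: The volume required by this coordinate.** Put $r=\sqrt{2L}-2L^{1/16}$ and define the slab $T_x=\{z:|z_i-\mu_i|\le r\sigma_i\}$. When $Z\in T_x$,

$$Y_i\le\tfrac12r^2+rL^{1/16}\le L-\sqrt L.\tag{11}$$

We claim that $\gamma(T_x)\ge(1-o(1))\,2r\sigma_i\phi(\mu_i)$.

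- If $\sigma_i\le1/L$, then $r\sigma_i=o(1)$. The claim follows from $\phi(\mu+t)+\phi(\mu-t)\ge2\phi(\mu)e^{-t^2/2}$.
- If $\sigma_i>1/L$, then $h(\sigma_i)\le\log L$. So $|\mu_i|\ge L^{3/8}$ and $r\sigma_i\le\sqrt2L^{3/16}$. The interval with endpoints $\mu_i\pm r\sigma_i$ avoids $[-1,1]$, so $\phi$ is convex on it, and the claim follows.

Since $e^{k_{x,i}}\sigma_i\phi(\mu_i)\ge1/\sqrt{2\pi e}$, we conclude that

$$w_x:=\mathbb E[e^{Y_i};\,Z\in T_x]=e^{k_{x,i}}\gamma(T_x)\ge e^{\Gamma_\beta-o(1)}.\tag{12}$$

**Step 3: The other coordinates add to the volume.** Let $Y'=Y-Y_i$, let $V'_x$ be its variance, and let $k'_x=k_x-k_{x,i}$. Put $F=1+Y'+\frac12(Y'_+)^2$, so that $F\le e^{Y'}$. By (4), $\mathbb EF\ge1+V_x'/128$ and $\mathbb EF^2=O(L^{1/4})$. Using $\min(F,L)\ge F-F^2/L$, we get

$$\mathbb E\min(e^{Y'},L)\ge1+V_x'/128-o(1).$$

Let $t_x=\int_{T_x}p(x\mid z)\,d\gamma\le m_x$ and $f=p(x\mid Z)$. Then $\mathbb E(1-f)\le\rho_x\le\beta L$. By (11) and the independence of $g_i$ and $Y'$,

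$$\begin{aligned}e^{k_x}t_x&\ge\mathbb E\big[f\,e^{Y_i}\min(e^{Y'},L);\,Z\in T_x\big]\\&\ge w_x\,\mathbb E\min(e^{Y'},L)-Le^{L-\sqrt L}\,\mathbb E(1-f)\\&\ge(1-o(1))\,w_x\,(1+V_x'/128).\end{aligned}\tag{13}$$

The last line uses $w_x\ge1$ and the fact that the subtracted term is at most $L^2e^{-\sqrt L}$.

**Step 4: Averaging.** For typical chunks, apply (12) and (13) to

$$G_x=\rho_x/\beta+\log(m_x/t_x)+\log(e^{k_x}t_x).$$

For the other chunks, use $G_x\ge\rho_x/(2\beta)$. Their total probability is $o(1/\Gamma_\beta)$, so (2) yields

$$\Gamma\ge\Gamma_\beta-o(1)+\frac{\mathbb E\rho_X}{2\beta}+\mathbb E\log\frac{Q(X)}{m_X}+\mathbb E\Big[\log\frac{m_X}{t_X}+\log\Big(1+\frac{V'_X}{128}\Big);\ X\text{ typical}\Big].$$

The last three terms are nonnegative. This proves (a), and it shows that each of them tends to zero. In particular $\mathbb E\rho_X=o(\beta)$.

It also follows that $t_X/m_X\to1$ and $V_X'\to0$ in probability. By (5), $k_X'\to0$ in probability. The ratio $u=m_X/Q(X)$ has mean at most one, so $\mathbb E[u-1-\log u]\to0$ and $u\to1$ in probability. Finally, (12) and (13) give

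$$(1-o(1))e^{-k_x'}\gamma(T_x)\le t_x\le\gamma(T_x).$$

Hence there is a set $\mathcal G$ of typical chunks with $Q(\mathcal G)\to1$ on which, uniformly,

$$k_x'=o(1),\qquad t_x=(1+o(1))Q(x),\qquad\gamma(T_x)=(1+o(1))Q(x).$$

**Step 5: Almost all chunks use the same coordinate.** Let $\mathcal G_i=\{x\in\mathcal G:i(x)=i\}$, $U_i=\bigcup_{x\in\mathcal G_i}T_x$ and $u_i=\gamma(U_i)$. Then $u_i\le(1+o(1))Q(\mathcal G_i)$, so $\sum_iu_i\le2$. Since $\sum_xp(x\mid z)\le1$,

$$\gamma\Big(\bigcup_iU_i\Big)\ge\sum_{x\in\mathcal G}t_x\to1 .$$

The set $U_i$ depends only on $z_i$, so these sets are independent under $\gamma$. Thus $\prod_i(1-u_i)\to0$.

If all $u_i\le1-c$ for some $c\in(0,1)$, concavity of $\log(1-u)$ bounds this product below by $c^{2/(1-c)}$. Therefore $\max_iu_i\to1$. A maximizing coordinate $i^*$ has $Q(\mathcal G_{i^*})\to1$, and $\sum_{i\ne i^*}k_{x,i}=o(1)$ on $\mathcal G_{i^*}$. ∎

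### A.5 Proof of Theorem 3

**Part (a).** Let $j=\lfloor L/\log2\rfloor\ge L/2$ and $d=d_x(\tau)$. By (5), each of the $d$ counted coordinates has $v_i\ge\tau/2$. If $d\ge j$, split them into $j$ sets of size at least $d/(2j)$. Lemma 1(b) gives

$$G_x\ge\tfrac1{16}\sqrt{\tau dj}-j\log2\ge\tfrac1{23}\sqrt{\tau dL}-L.$$

If $d<j$, the middle expression is negative, so the bound still holds. Now apply (2).

**Part (b).** Set

$$\theta=\min\{\tfrac12,\sqrt{L/d}\},\qquad\Delta=\theta d+2L/\theta,\qquad\sigma_x=\big(Q(x)e^{-\Delta}\big)^{1/d}.$$

Note that $\Delta\ge1$. On $S_x$, use standard deviation $\sigma_x$ and draw the means from $\mathcal N(0,1-\sigma_x^2)$, independently over chunks and coordinates. Averaged over these draws, each $q_y$ equals $\gamma$, and $k_x$ equals $\log(1/Q(x))+\Delta$.

For a fixed encoder,

$$H(X\mid Z)=\mathbb E\log\Big(1+\frac{\sum_{y\ne X}Q(y)q_y(Z)}{Q(X)q_X(Z)}\Big).$$

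Apply Jensen's inequality to the means of the chunks $y\ne X$. The average of $H(X\mid Z)$ is then at most

$$\mathbb E\log\Big(1+\frac{\gamma(Z)}{Q(X)q_X(Z)}\Big)=\mathbb E\log(1+e^{\xi-\Delta}),\qquad\xi=\frac12\sum_{i\in S_X}(g_i^2-Z_i^2).$$

Given $X=x$, and including the randomness of the means, the pairs $(g_i,Z_i)$ for $i\in S_x$ are independent. Each is a standard bivariate normal pair with correlation $\sigma_x$. Hence

$$\mathbb E[e^{\theta\xi}\mid X=x]=\big(1-\theta^2(1-\sigma_x^2)\big)^{-d/2}\le e^{\theta^2d}.$$

Since $\log(1+u)\le u^\theta/\theta$, the average of $H(X\mid Z)$ is at most $e^{\theta^2d-\theta\Delta}/\theta=\beta^2/\theta$. By (1) and $K\le1/\beta$, the average excess is at most

$$\Delta+1/\theta\le\theta d+3L/\theta\le4\sqrt{dL}+6L.$$

Some choice of the means attains this bound. ∎

### A.6 Proof of Corollary 1

**Part (a).** Apply Theorem 3(b) with $d=l$. Then $\sigma_{x,i}\le1/e$, so $k_{x,i}\ge1/2$ and clipping changes nothing. This gives $\inf\Gamma^{\rm chunk}\le10\sqrt{lL}$.

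For any autoencoder, (2) gives

$$\Gamma^{\rm chunk}\ge\mathbb E\big[G_X+\tfrac14\big(l-d_X(1/4)\big)\big].$$

If $d_x(1/4)\le l/2$, the bracket is at least $l/8$. Otherwise, Theorem 3(a) shows that it is at least $\frac1{23}\sqrt{lL/8}-L$. Both quantities exceed $c\sqrt{lL}$ when $l\ge CL$. The bound on $\mathbb E\,d_X(1/4)$ follows from the same display and $G_x\ge0$.

**Part (b).** The numbers $Q(x)\log(1/Q(x))$ are each at most $1/e$, and they sum to $H(Q)\ge l$. A greedy partition therefore splits the chunks into $l$ groups, in each of which these numbers sum to at least $1/2$.

Apply Theorem 3(b) with $d=1$, taking $S_x=\{i\}$ for the chunks in group $i$. These chunks have $k_{x,i}\ge\log(1/Q(x))$. So $\mathbb Ek_{X,i}\ge1/2$ for every $i$, and $\Gamma^{\rm avg}=\Gamma\le10L$.

Any autoencoder within one nat of the infimum has $\Gamma\le\Gamma^{\rm avg}\le11L$. Theorem 3(a) then gives $\mathbb E\sqrt{d_X(\tau)}\le276\sqrt{L/\tau}$. ∎
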